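# Existence Thresholds for Equilibria in Position-Optimization Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Euclidean position-optimization game, $n$ players choose points of a compact convex set, and each of $k$ weighted targets is divided equally among the players closest to it. Hotelling games with finitely many consumers and common-prior forecasting competitions have this form. We ask how many players a typical game needs before it has any Nash equilibrium, with mixed strategies allowed.

We first show that there may be none, even with three firms and three consumers on a line, or with four forecasters and two events. This contradicts an existence theorem of Frongillo, Hsu, Monroe and Thilagar.

We then draw the target distribution uniformly from the simplex and set $n=\lceil k^\theta\rceil$. The targets are either random points in a cube of fixed dimension or the vertices of a hypercube. With probability tending to one as $k\to\infty$, there is no equilibrium for $1<\theta<4/3$. For $4/3<\theta<3/2$ equilibria exist, but none is pure or symmetric. For $\theta>3/2$ both pure and symmetric equilibria exist.

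## 1 Introduction

A firm opening a shop, like a forecaster entering a winner-take-all contest, picks a point and is paid for the targets to which that point is closest. Frongillo et al. (2026) call these *position-optimization games* and describe their equilibria when players are plentiful. In the Euclidean case, if the least likely target has mass $p_0$, they construct a pure equilibrium for every $n\ge 2/p_0$. For smaller $n$ they turn to mixed strategies. Their Theorem 4 asserts that a symmetric mixed equilibrium exists for every $n\ge2$ whenever the position space is compact Hausdorff.

The bound $2/p_0$ is demanding. If the distribution $Q$ on $k$ targets is chosen uniformly at random, then $p_0$ has order $k^{-2}$, so the bound calls for about $k^2$ players. We therefore ask: *how many players does a typical game need before it has an equilibrium of any kind?*

Theorem 4 would make this question trivial, but it is false for infinite position spaces. Equilibria can fail to exist in very small games, and in large games they fail for most $Q$ over a wide range of $n$.

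**Theorem (informal).** *Let the targets be $k$ random points in a cube of fixed dimension, or the $k=2^m$ outcomes of $m$ binary events. Let $Q$ be uniformly random and let $n=\lceil k^\theta\rceil$. With probability tending to one, equilibria exist as follows.*

| | any Nash equilibrium | pure | symmetric |
|---|---|---|---|
| $1<\theta<4/3$ | no | no | no |
| $4/3<\theta<3/2$ | yes | no | no |
| $\theta>3/2$ | yes | yes | yes |

The exponents come from counting local patterns. A target is worth about one player's share with probability about $k/n$. Two such targets near each other can rule out pure or symmetric equilibria, and three can rule out all equilibria. These patterns occur about $k(k/n)^2$ and $k(k/n)^3$ times. The harder half of the theorem is that pairs can almost always be repaired by giving a few players special roles.

### 1.1 Motivating examples

1. *Classic Hotelling games.* Three firms locate in $[0,1]$. Consumers sit at $0,\frac13,1$, with masses $\frac{2-3\alpha}3,\frac{2\alpha}3,\frac{1+\alpha}3$. For all small $\alpha>0$, this game has no Nash equilibrium.

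   Informally, the firms crowd at $0$ and occasionally visit $1$. A firm in $(0,\frac23)$ takes the middle consumer from the crowd, and also takes the right consumer when nobody outflanks it. Two firms cannot both use this interval, since each would step past the other. If no firm uses it, it is profitable. If one does, the others visit $1$ often enough to make it unprofitable.

2. *Forecasting competitions.* Forecasters with a common prior on $m$ binary events report vectors in $[0,1]^m$, and the best Brier score wins. For every $m\ge2$ and $n\ge4$, an open set of priors admits no Nash equilibrium.

Three firms is the minimum on a line, since two firms at a median consumer are in equilibrium.

### 1.2 Related work

The closest work is Frongillo et al. (2026). We use their model, and we repeatedly use their device of letting the worst-off player deviate. Their proof of Theorem 4 invokes Reny (1999), whose security condition requires one strategy to do well against all nearby symmetric profiles. The proof instead chooses a different strategy for each nearby profile. Our counterexamples have $np_0<1$, so they do not conflict with that paper's large-$n$ theorems.

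In the model of Hotelling (1929) with atomless consumers, three firms may have no pure equilibrium (Eaton and Lipsey, 1975), but mixing restores existence (Shaked, 1982; Dasgupta and Maskin, 1986; Osborne and Pitchik, 1986). With finitely many positions, as in Núñez and Scarsini (2016), Nash's theorem applies. Eiselt and Laporte (1993) and Bhaskar and Pyne (2024) study pure equilibria with discrete consumers and continuous positions. On the line, the catchments of §4 end at what Bhaskar and Pyne call reflection barriers. Lichtendahl and Winkler (2007) and Monroe et al. (2025) analyze strategic reporting in forecasting competitions and solve small instances.

Discontinuous games without mixed equilibria go back to Sion and Wolfe (1957). Simon and Zame (1990) give a location example in which two firms are confined to different intervals, and they restore existence by choosing the tie-breaking rule endogenously. Khan, Pedersen and Stinchcombe (2026) restore it with finitely additive strategies. We keep equal splitting, identical players and countably additive strategies.

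Fey (2012) and Xefteris (2015) construct symmetric games whose equilibria are all asymmetric. In our middle regime this behavior is typical. We know of no earlier mixed nonexistence result for the symmetric Hotelling game with equal splitting, and no earlier thresholds of this kind.

## 2 Setting

### 2.1 Model

The position space $\mathcal X\subset\mathbb R^m$ is compact and convex. The target set $\mathcal Y\subset\mathcal X$ has $k$ points and carries a distribution $Q$. Each target is split equally among the players nearest to it in Euclidean distance. Every target is its own pseudo-target, so Condition 1 of Frongillo et al. holds.

We multiply all utilities by $n$. Target $y$ then has *weight* $w_y=nQ(y)$, and the average utility is $1$. Players draw positions $X_1,\dots,X_n$ independently from Borel probability measures. Let $u_i(x)$ be player $i$'s expected utility from position $x$, and let $v_i=\sup_x u_i(x)$.

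**Definition 1.** A profile is an *$\eta$-equilibrium* if $u_i(X_i)\ge v_i-\eta$ almost surely for every $i$. It is *symmetric* if all players have the same strategy. A player *uses* a set if she plays in it with positive probability.

Nash equilibria are the $0$-equilibria. In any $\eta$-equilibrium,
$$\textstyle\sum_i v_i\le n(1+\eta).\tag{1}$$

**Observation 1.** If a game has no $\eta$-equilibrium for some $\eta>0$, then for small $\varepsilon$ it has no profile in which every player's expected regret is at most $\varepsilon$.

Indeed, condition each strategy of such a profile on its $\sqrt\varepsilon$-best responses. Each strategy moves by at most $\sqrt\varepsilon$ in total variation, so the result is a $(2n^2+1)\sqrt\varepsilon$-equilibrium.

**Observation 2.** If $Z$ is a sum of independent indicators with mean $\mu$, then
$$\Pr[Z=0]\le e^{-\mu},\qquad \frac1{1+\mu}\le \mathbb E\frac1{1+Z}\le\frac1\mu .$$

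The lower bound is Jensen's inequality. The upper bounds follow from $\mathbb E\,t^Z\le e^{-\mu(1-t)}$ and $\frac1{1+Z}=\int_0^1t^Z\,dt$. For $Z\sim\mathrm{Bin}(N-1,t)$ we write
$$\phi_N(t)=\mathbb E\frac1{1+Z}=\frac{1-(1-t)^N}{Nt}=\frac1N\sum_{j=0}^{N-1}(1-t)^j .$$

We use two classical theorems. Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). Every finite congestion game has a pure equilibrium (Rosenthal, 1973).

### 2.2 Random example models

In both models $\mathcal X=[0,1]^m$, and $Q$ is uniform on the simplex, independently of $\mathcal Y$.

1. *Random Hotelling market.* The dimension $m\ge1$ is fixed, and the $k$ targets are independent uniform points of $\mathcal X$.
2. *Random forecasting competition.* Here $\mathcal Y=\{0,1\}^m$ and $k=2^m$.

"With high probability" means with probability tending to one as $k\to\infty$.

## 3 Small Games Without Equilibria

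Call three distinct targets $(L,M,R)$ *admissible* if $|M-L|<|M-R|$ and $L$ is not on the segment $[M,R]$.

A non-collinear triple has an admissible labeling unless it is equilateral. A collinear triple has one unless it is equally spaced. It follows that a set of at least three points contains an admissible triple unless it is a regular simplex or consists of three equally spaced collinear points.

**Theorem 1.** *Suppose that either*

- *$n\ge4$ and $\mathcal Y$ contains an admissible triple $(L,M,R)$, or*
- *$n=3$, $\mathcal X=[0,1]$, and $(L,M,R)=(0,c,1)$ with $0<c<\frac12$.*

*There is $\alpha_0(n)>0$ such that the following holds for $0<\alpha<\alpha_0(n)$. If*
$$w_R=1+\alpha,\qquad \Big|w_M-\tfrac{n-1}{n-2}\,\alpha\Big|\le\alpha^2,\qquad \sum_{y\ne L,M,R}w_y\le\alpha^2,$$
*then the game has no $\alpha^2$-equilibrium. In particular, there is no Nash equilibrium for a nonempty open set of distributions $Q$.*

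*Proof sketch.* All players but one, say player 1, must stay at $L$ with probability $1-O(\alpha)$. Since $R$ is worth more than a fair share, someone must visit it.

If player 1 never visits $R$, the others visit it so often that she has no reason to leave $L$. Then nobody leaves $L$, a contradiction.

If she does visit $R$, the others avoid the points just short of $R$. She can then step back far enough to take $M$ from the crowd, and this is profitable. Appendix A has the full proof. ∎

The Hotelling example of §1.1 is the case $n=3$, $c=\frac13$. For forecasting, take $L=0$, $M=e_2$ and $R=e_1$.

## 4 Equilibria in Large Games

When $n\gg k$, most targets attract a crowd, and the game nearly decomposes into small pieces.

**Definition 2.** Fix a threshold $K\ge4$. A target is *heavy* if $w_y\ge K$ and *light* otherwise. We assume that some target is heavy. For a light target $y$, let $z(y)$ be a nearest heavy target and let $\rho_y=|y-z(y)|$. The open and closed *catchments* of $y$ are
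$$B_y=\{x\in\mathcal X:|x-y|<\rho_y\},\qquad \bar B_y=\{x\in\mathcal X:|x-y|\le\rho_y\}.$$
Two light targets are *linked* if their closed catchments meet. A *cluster* is a connected component of this relation.

**Observation 3.** Suppose every heavy target is occupied by some player other than $i$. Then player $i$ at $x$ receives part of a heavy target only if she is on it, and part of a light target $y$ only if $x\in\bar B_y$. All such $y$ lie in one cluster.

### 4.1 Initial observations

In §4.1 and §4.2 we take $K=\log^2 n$ and put $\delta=\eta+k/n+1/K$. We assume that $\delta$ is smaller than a suitable absolute constant. All implied constants are absolute.

**Lemma 1.** *In any $\eta$-equilibrium the following hold.*

1. *Every player has $v_i\ge1-k/n$, and some player has $v_i\le1+\eta$.*
2. *Let $\mathcal C$ be a cluster of total weight at most $2$, and let $x\in\bigcup_{y\in\mathcal C}B_y$. The targets outside $\{y\in\mathcal C:x\in B_y\}$ contribute $O(\delta)$ in total to $u_i(x)$.*

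*Proof.* Let $\mu^i_y$ be the expected number of players other than $i$ at $y$. Observation 2 gives $w_y\le v_i(1+\mu^i_y)$. Summing over $y$ gives $n\le v_i(k+n)$. Together with (1), this proves part 1.

Apply the same inequality to a player with $v_j\le2$. It gives $\mu^j_z\ge K/2-1$ for heavy $z$, and hence $\mu^i_z\ge K/2-2$ for every $i$. So the hypothesis of Observation 3 fails with probability at most $ke^{2-K/2}$, and this event contributes at most $nke^{2-K/2}=O(\delta)$.

Otherwise $x$, which is not a heavy target, collects only from $\mathcal C$. If $y\in\mathcal C$ and $x\notin B_y$, then $x$ at best ties for $y$ with the players at $z(y)$. Its expected share is $O(1/K)$ by Observation 2. ∎

### 4.2 Local obstructions

For light targets $R$ and $M$, the *gap* from $R$ to $M$ is $r=|R-M|-\rho_M$. If $0<r<\rho_R$, then $B_M$ meets $B_R$. Its points come arbitrarily close to distance $r$ from $R$, but none attains that distance.

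**Proposition 1.** *For sufficiently small $\delta$, the following hold.*

1. *If some cluster $\{R,M_1\}$ has gap $r_1\in(0,\rho_R)$, with $w_R\in[1.2,1.3]$ and $w_{M_1}\in[0.3,0.35]$, then there is no pure $\eta$-equilibrium.*
2. *If the same holds with $w_R\in[0.85,0.9]$, then there is no symmetric $\eta$-equilibrium.*
3. *Suppose some cluster $\{R,M_1,M_2\}$ has gaps $0<r_1\le r_2<\rho_R$ and $B_{M_1}\cap B_{M_2}=\emptyset$. If $w_R\in[0.85,0.9]$, $w_{M_1}\in[0.3,0.35]$ and $w_{M_2}\in[0.4,0.45]$, then there is no $\eta$-equilibrium.*

*Proof.* Write $a=w_R$, $b_j=w_{M_j}$ and $A_j=B_R\cap B_{M_j}$. Let $W$ be the union of the cluster's open catchments.

*Part 1.* By Lemma 1, at most one player is in $W$, because $a+b_1\le1.65$. Someone is at $R$, since otherwise a player with $v_i\le1+\eta$ could get $a$ there. The player at $R$ gets $a+O(\delta)$, and moving to $A_1$ gives her at least $a+b_1$. This is a contradiction.

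*Parts 2 and 3.* In part 2, set $A_2=\emptyset$. Positions in $W\setminus(A_1\cup A_2)$ pay at most $0.9+O(\delta)$, so nobody uses them. Hence all players are almost surely at distance greater than $r_1$ from $R$.

Let $P_i$ be the probability that no player other than $i$ is in $A_1$. Player $i$ can choose points of $A_1$ whose distance from $R$ decreases to $r_1$. Therefore
$$v_i\ge a+b_1P_i.\tag{2}$$

Let $\beta_i=\Pr[X_i\in A_1]$, and let $Z$ be the number of players in $A_1$. Let $F\le\Pr[Z\ge1]$ be the expected share of $R$ that they receive. Counting the utility earned in $A_1$ gives
$$\textstyle\sum_i\beta_i(v_i-\eta)\le aF+b_1\Pr[Z\ge1]+O(\delta)\,\mathbb EZ .$$
Since $v_i\ge1-\delta$, this implies $\mathbb EZ\le2$. Now substitute (2), and use $\sum_i\beta_iP_i=\Pr[Z=1]$ and $\mathbb EZ\ge\Pr[Z\ge1]+\Pr[Z\ge2]$. We obtain
$$(a-b_1)\Pr[Z\ge2]+a\big(\Pr[Z\ge1]-F\big)=O(\delta).\tag{3}$$
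Both terms are nonnegative, so each is $O(\delta)$.

For a player with $v_i\le1+\eta$, (2) gives $P_i\le\frac12+O(\delta)$. Thus $\Pr[Z\ge1]\ge\frac12-O(\delta)$.

Relabel so that $\beta_1$ is the largest $\beta_i$. If $\beta_1\le0.1$, we can split the players into two groups, each with $\sum\beta_i\ge0.1$. Then $\Pr[Z\ge2]\ge(1-e^{-0.1})^2$, contrary to (3). So $\beta_1>0.1$. Since $\Pr[Z\ge2]\ge\beta_1\big(1-e^{-\sum_{j\ge2}\beta_j}\big)$, we get
$$\textstyle\sum_{j\ge2}\beta_j=O(\delta),\qquad\beta_1\ge\frac12-O(\delta).$$
The profile is therefore not symmetric, which proves part 2.

For part 3, let $\beta'=\sum_{j\ge2}\Pr[X_j\in A_2]$. On the event $X_1\in A_1$, the players in $A_2$ receive an expected share of $R$ of at most $\Pr[Z\ge1]-F=O(\delta)$. Counting the utility that players $j\ge2$ earn in $A_2$ gives
$$\beta'(1-O(\delta))\le\beta'\big(a(1-\beta_1)+b_2+O(\delta)\big)+O(\delta).$$
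Since $a(1-\beta_1)+b_2\le0.9+O(\delta)$, we have $\beta'=O(\delta)$.

Thus, with probability $1-O(\delta)$, no player $j\ge2$ is in $W$. Player 1 can then get $a+b_2-O(\delta)$ in $A_2$. But she uses $A_1$, where she gets at most $a+b_1+O(\delta)$. This is a contradiction. ∎

### 4.3 Existence

For a light target $y$, put $\varepsilon_y=k/n+1/w_{z(y)}$. We first treat games in which the light targets are isolated. The proofs for this subsection are in Appendix B.

**Proposition 2.** *Take $K=4$. If every cluster is a singleton and $|w_y-1|>4\varepsilon_y$ for every light $y$, then a pure equilibrium exists.*

**Proposition 3.** *Take $K=\log^2n$, with $n$ sufficiently large and $k\le n$. If every cluster is a singleton and $|w_y-1|\ge1/n$ for every light $y$, then a symmetric equilibrium exists.*

To handle pairs, we need to know how much of a light target a large population leaves unclaimed. As $s$ runs over $(0,\infty)$, the quantity $w=s/(1-e^{-s})$ runs over $(1,\infty)$, with $\frac12<dw/ds<1$. Define
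$$\psi(w)=we^{-s}=w-s\quad(w>1),\qquad\psi(w)=w\quad(w\le1).$$
Here $s$ is the Poisson rate of visits at which a visitor's utility is $1$. For $w>1$ we have $w\psi(w)=\big(s/(2\sinh\frac s2)\big)^2\le1$. Hence
$$\psi(w)\le\min\{w,1/w\}.\tag{4}$$

**Definition 3.** Consider a cluster $\{y,y'\}$ with weights $w,w'$. Write $\psi=\psi(w)$, $\psi'=\psi(w')$ and $\varepsilon=\varepsilon_y+\varepsilon_{y'}$. The cluster is *$C$-generic* if each of
$$w,\quad w',\quad\psi+\psi',\quad w+\psi',\quad\psi+w'$$
is at distance more than $C\varepsilon$ from the positive integers.

**Proposition 4.** *Take $K=4$. There are absolute constants $C,\kappa>0$ such that a Nash equilibrium exists whenever*

- *$k\le\kappa n$, and $Q(\bar B_y)\le\kappa$ for every light $y$;*
- *every cluster has at most two targets; and*
- *every two-target cluster is $C$-generic.*

*Proof sketch.* We give the players three roles. Two *anchors* stand on each heavy target, so that different clusters do not interact. At most four *specialists* stand at a fixed point of each pair, where they collect the weight that would otherwise tempt others off the targets. The remaining players are *floaters*, who play a symmetric equilibrium of a finite game on the targets. The floaters' utility is $1+O(k/n)$ regardless of how the specialists are placed. This is accurate enough to choose the specialists in advance. ∎

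## 5 Applications

The obstructions and constructions of §4 match in both random models.

**Theorem 2.** *Consider either model of §2.2. Fix $\theta>1$ and let $n=\lceil k^\theta\rceil$. With high probability:*

1. *If $\theta<4/3$, there is no Nash equilibrium. In fact there is no $\eta_0$-equilibrium, where $\eta_0>0$ is an absolute constant.*
2. *If $4/3<\theta<3/2$, a Nash equilibrium exists, but no Nash equilibrium is pure or symmetric.*
3. *If $\theta>3/2$, there is a pure Nash equilibrium and there is a symmetric Nash equilibrium.*

The proof is in Appendix C.

For Hotelling markets, the thresholds are the same in every fixed dimension. Pure equilibria appear at about $k^{3/2}$ firms, well before the order $k^2$ required by the bound $2/p_0$.

For forecasting competitions with a uniformly random prior on $m$ events, $n=\lceil 2^{1.3m}\rceil$ forecasters are enough to cover every outcome many times over. Yet with high probability they have no equilibrium. With $\lceil 2^{1.4m}\rceil$ forecasters there is one, but it requires identical forecasters to adopt different strategies.

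## 6 Discussion

Mixed strategies guarantee existence when consumers are atomless or positions are finite. Discrete targets in a continuous space satisfy neither condition, and existence then depends on the number of players.

**Finite grids.** Restricting positions to a grid restores existence by Nash's theorem. For the games of Theorem 1, Observation 1 shows that the grid equilibria keep a fixed positive regret in the original game, however fine the grid is.

**Remaining cases.** Theorem 1 leaves open regular simplices, three equally spaced points, and three players in higher dimension. We do not know whether forecasting competitions with independent events always have a Nash equilibrium. Theorem 2 does not cover $\theta\le1$ or the critical values $\theta=4/3$ and $\theta=3/2$.

## A Proofs omitted from §3

### Proof of Theorem 1

Suppose an $\alpha^2$-equilibrium exists. Implied constants depend only on $n$, and $\alpha$ is small. Write $\gamma=w_M$, and note that $w_L=n-1-O(\alpha)$. Let $t_i=\Pr[X_i\ne L]$, labeled so that $t_1\ge t_2\ge\cdots$. Let $q_i=\Pr[X_i=R]$ and $q=\sum_{j\ge2}q_j$.

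**Step 1: all players but one stay at $L$.** Let $Z_i$ count the players other than $i$ who are not at $L$. At $L$, player $i$ gets $1$ if $Z_i=0$, and at least $w_L/(n-Z_i)$ otherwise. Hence
$$v_i\ge1-O(\alpha)\Pr[Z_i\ge1]+\tfrac1n\Pr[Z_i\ge2].$$
We have $\Pr[Z_i\ge1]\le nt_1$ and $\Pr[Z_3\ge2]\ge t_1t_2$. Summing over $i$ and using (1) gives $t_1t_2=O(\alpha t_1+\alpha^2)$. Since $t_2\le t_1$, it follows that
$$t_j=O(\alpha)\ \ (j\ge2),\qquad v_1\ge1-O(\alpha^2).\tag{5}$$

**Step 2: $R$ is visited.** For integers $z\ge0$ we have $\frac1{1+z}\ge1-\frac z2$. So a player $j\ge2$ who moves to $R$ gets at least $(1+\alpha)\big(1-\frac12(q_1+q-q_j)\big)$. By (1) and (5), $\sum_{j\ge2}v_j\le n-1+O(\alpha^2)$. Therefore
$$(n-1)q_1+(n-2)q\ge2(n-1)\alpha-O(\alpha^2).\tag{6}$$

**Step 3: player 1's options.** By (5), all the other players are away from $L$ with probability $O(\alpha^2)$. Exactly one of them is at $R$ with probability $q+O(\alpha^2)$. Since $L$ is closer to $M$ than $R$ is,
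$$u_1(R)\le1+\alpha-\tfrac q2+O(\alpha^2),\qquad u_1(x)\le1+\alpha+\gamma-q+O(\alpha^2)\quad(x\ne L,R).\tag{7}$$

**Step 4: the case $q_1=0$.** By (6), $q\ge\frac{2n-2}{n-2}\alpha-O(\alpha^2)$. On the other hand, $\alpha+\gamma=\frac{2n-3}{n-2}\alpha+O(\alpha^2)$. By (5) and (7), every $x\ne L,R$ then has $u_1(x)<v_1-\alpha^2$. Thus $t_1=0$. So all $t_j=0$, contrary to (6).

**Step 5: the case $q_1>0$.** Now $u_1(R)\ge v_1-\alpha^2$, so (5) and (7) give
$$q\le2\alpha+O(\alpha^2).\tag{8}$$
Then (6) gives $q_1\ge\alpha/n$.

Put $r=|M-R|-|M-L|>0$ and $J=\{x\in\mathcal X:0<|x-R|\le r\}$. Admissibility gives $r<|L-R|$, so $L\notin J$. Every $x\in J$ satisfies $|x-M|\ge|L-M|$.

We claim that no player $j\ge2$ uses $J$. Fix $x\in J$ and let $\pi=\Pr\big[|X_1-R|<|x-R|\big]\ge q_1$. Compare $x$ with a fair lottery between $R$ and $x_\lambda=x+\lambda(M-x)$, as $\lambda\downarrow0$. We consider each target in turn.

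- *Target $R$.* If $x$ is strictly closest, both outcomes of the lottery win $R$ for small $\lambda$. If $x$ ties for closest, its share is at most $\frac12$, and position $R$ wins outright. If someone is strictly closer, $x$ gets nothing and position $R$ gets a share of at least $\frac1n$. The lottery gains at least $\pi/(2n)$.
- *Target $M$.* With probability $1-O(\alpha)$, another player is at $L$. Then the share of $x$ is at most $\frac12$, and whenever it is positive, $x_\lambda$ wins $M$ outright. The lottery loses $O(\alpha\gamma)=O(\alpha^2)$.
- *Target $L$, for $n\ge4$.* Position $x$ receives something only if at least two players other than $1$ and $j$ are away from $L$. The loss is $O(\alpha^2)$.
- *Target $L$, for $n=3$.* Here $x_\lambda<x$. If $X_1<x$, then $x$ gets nothing. If $X_1=x$, its share is at most $\frac12$, and whenever it is positive, $x_\lambda$ wins outright. If $X_1>x$, which has probability $\pi$, then $x$ receives something only when the third player is away from $L$. The loss is $O(\alpha\pi)$.
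- *Other targets.* The loss is at most $\alpha^2$.

The net gain is at least $\pi/(2n)-O(\alpha\pi+\alpha^2)>\alpha^2$, which proves the claim.

Finally, let player 1 play the point of $[R,M]$ at distance $r+\lambda$ from $R$. She wins $M$ whenever all the others are at $L$. By the claim, as $\lambda\downarrow0$ she wins $R$ whenever nobody else is at $R$. Hence $v_1\ge1+\alpha+\gamma-q-O(\alpha^2)$. By (7) and (8),
$$v_1-u_1(R)\ge\gamma-\tfrac q2-O(\alpha^2)\ge\frac{\alpha}{n-2}-O(\alpha^2)>\alpha^2 .$$
This contradicts $q_1>0$. ∎

## B Proofs omitted from §4

### B.1 Proof of Proposition 2

Let $\mathcal F=\{y:w_y>1\}$. Consider the following congestion game. Each player picks some $x\in\mathcal F$. She uses the resource $x$ and every resource $y\notin\mathcal F$ with $x\in\bar B_y$. The weight of each resource is split equally among its users.

Take a pure equilibrium. Let $n_x$ be the number of players at $x$, and let $h\le1$ be the smallest utility.

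An extra player at any $x\in\mathcal F$ would get at most $h$, because the worst-off player gets at least as much by moving to or staying at $x$. In particular,
$$w_x\le h(n_x+1).$$
So every $x\in\mathcal F$ is occupied, and every heavy target has at least three players. Summing over $\mathcal F$ gives $n-k\le h(n+k)$. Hence $h\ge1-2k/n$, and every $y\notin\mathcal F$ has $w_y<h$.

Since clusters are singletons, utilities in the two games agree whenever all players are in $\mathcal F$ and all of $\mathcal F$ is occupied. So a player who shares her position has no profitable deviation within $\mathcal F$. Outside $\mathcal F$ she collects at most one target $y\notin\mathcal F$, which is worth less than $h$.

A player alone at $y$ is on a light target and gets $w_y>1+4/w_{z(y)}$. Inside $B_y$ she can collect only $y$. Outside $B_y$ she gets at most $w_y/(n_{z(y)}+1)\le4/w_{z(y)}$ from $y$, and at most $h\le1$ from the other targets. ∎

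### B.2 Proof of Proposition 3

Let $\tau$ be a symmetric equilibrium of the finite game with positions restricted to $\mathcal Y$. Its utility is $1$, so $w_y\phi_n(\tau_y)\le1$ for every $y$. Let $P_y=(1-\tau_y)^{n-1}$ be the probability that no opponent is at $y$.

By Observation 2, $P_y\le e^{1-w_y}$. The AM–GM inequality gives $\phi_n(\tau_y)\ge\sqrt{P_y}$. So for light $y$,
$$w_yP_y\le\min\{w_y,1/w_y\}\le1-\tfrac1{2n}.$$
By Observation 3, a position outside $\mathcal Y$ gets at most $1-\frac1{2n}+nke^{1-K}$. This is less than $1$ for large $n$. ∎

### B.3 Proof of Proposition 4

We take $C$ large and $\kappa$ small. The implied constants below do not depend on them. When discussing a pair we use the notation of Definition 3. Genericity implies $C\varepsilon<1$, so (4) gives
$$\psi,\psi'\le1-C\varepsilon/2.\tag{9}$$

**Construction.** Put two anchors on each heavy target. Each pair $\{y,y'\}$ has one of two types.

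- *Type I: $y\notin B_{y'}$ and $y'\notin B_y$.* If $B_y\cap B_{y'}\neq\emptyset$ and $\psi+\psi'>1$, put one specialist at a point $x_0\in[y,y']\cap B_y\cap B_{y'}$. Otherwise put none.
- *Type II: otherwise.* Label the pair so that $y\in B_{y'}$, and so that $w\ge w'$ if also $y'\in B_y$. Put $j=\lfloor w+\psi'\rfloor\le4$ specialists at $y$.

The remaining $N\ge n-2k$ players are floaters. Let $\mathcal F$ consist of the heavy targets, the singleton clusters, and the paired targets of weight greater than $1$, except that the target $y$ of a type II pair is always excluded.

With the other players fixed, let the floaters play a symmetric equilibrium $\tau$ of the finite game on $\mathcal F$. Call its utility $h$. Observation 3 applies to every player, including each anchor.

**Step 1: the floaters' utility.** For $x\in\mathcal F$ and $Z_x\sim\mathrm{Bin}(N-1,\tau_x)$,
$$h\ge w_x\,\mathbb E\frac1{3+Z_x}\ge\frac{w_x}{3+N\tau_x}.$$
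Summing over $\mathcal F$ gives $h(3k+N)\ge n-4k$. Also $Nh\le n$. Hence $h=1+O(k/n)$. In particular $h<4/3$, so $\tau_z>0$ for every heavy $z$.

Applying the first inequality to $x=z(y)$ gives the following bound.

> (T) A floater or specialist located outside $B_y$ receives at most $4h/w_{z(y)}=O(\varepsilon_y)$ from the light target $y$.

**Step 2: unclaimed weight.** Let $t\in\mathcal F$ be a paired target. A floater at $t$ receives $O(\varepsilon)$ from the other target of the pair. This follows from (T), unless the pair has type II and $t=y'\in B_y$. In that case $w\ge w'>1$, so a specialist occupies $y$ and the floater receives nothing from it.

Since $w_t>1+C\varepsilon>h$, we have $\tau_t>0$. Therefore $w_t\phi_N(\tau_t)=1+O(\varepsilon)$.

Put $s=N\tau_t$. Then $s=O(1)$, and
$$\phi_N(\tau_t)=\frac{1-e^{-s}}s+O(1/N),\qquad(1-\tau_t)^N=e^{-s}+O(1/N).$$
Thus $s/(1-e^{-s})=w_t+O(\varepsilon)$. The left side has derivative between $\frac12$ and $1$, so
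$$w_t(1-\tau_t)^N=\psi(w_t)+O(\varepsilon).\tag{10}$$
The same holds with exponent $N-1$. It also holds, trivially, for paired targets of weight less than $1$, where $\tau_t=0$.

**Step 3: floaters do not deviate.** A position $x\notin\mathcal F$ collects from at most one cluster. If that cluster is a singleton $\{y\}$, then $x$ does no better than $y\in\mathcal F$. For a pair, we show that $x$ gets at most $1-C\varepsilon/5+O(\varepsilon)$, which is less than $h$.

*Type I.* By (10), $x$ gets at most $\psi+O(\varepsilon)$ from $y$ and at most $\psi'+O(\varepsilon)$ from $y'$. There are three cases.

- If the open catchments are disjoint, one contribution is $O(\varepsilon)$ by (T), and (9) applies.
- If they meet and $\psi+\psi'<1$, genericity applies.
- Otherwise there is a specialist at $x_0$. Any $x\ne x_0$ is strictly farther than $x_0$ from one of the two targets, and $x=x_0$ gets half of each contribution. Again (9) applies.

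*Type II.* Position $x$ gets at most $\psi'+O(\varepsilon)$ from $y'$. If $j\ge1$ and $x\ne y$, it gets nothing from $y$, and (9) applies. In the other cases it gets at most $(w+\psi'+O(\varepsilon))/(j+1)$, and genericity applies.

So a floater gets at most $h$ at every position in $\mathcal X$.

**Step 4: specialists do not deviate.** Consider a specialist, and put $j=1$ if her pair has type I. Let $V$ be the expected weight of the targets in her pair that no floater occupies. By (10), $V=\psi+\psi'+O(\varepsilon)$ in type I, and $V=w+\psi'+O(\varepsilon)$ in type II.

She lies in both open catchments, so her utility is
$$V/j\ge1+C\varepsilon/4-O(\varepsilon).$$
It therefore suffices to show that each deviation gives at most $V/j$ or at most $1+O(\varepsilon)$.

- *Outside both open catchments.* She gets $O(\varepsilon)$ from her own pair, by (T). From the other targets she gets no more than a floater would, which is at most $h$.
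- *Inside an open catchment, at $x\notin\mathcal F$.* If $j=1$, she gets at most $V$. If $j\ge2$ and $x\ne y$, she gets at most $\psi'+O(\varepsilon)$.
- *At a target $t\in\mathcal F$ of her pair.* She gets at most $h$ from $t$. She gets $O(\varepsilon)$ from the other target, unless the pair has type II, $t=y'\in B_y$ and $j=1$. In that case $w\ge w'$. With $P=(1-\tau_{y'})^N$, she gets at most
$$(w+w')\frac{1+P}2\le w+w'P=V.$$

**Step 5: anchors do not deviate.** Fix an anchor at $z$ and one floater. Let $g(x,x')$ be the expected utility of one of these two at $x$ when the other is at $x'$. The expectation is over the remaining $n-2$ players. Step 3 and $\tau_z>0$ give
$$g(x,z)\le h=g(z,z)\qquad\text{for all }x.$$
We must show that $g(x,\tau)\le g(z,\tau)$ for $x\ne z$.

Condition on the positions of the remaining players, who include the second anchor at $z$. Let $S$ be the set of light targets for which $z$ is a closest occupied position. Then $z\in\bar B_y$ for every $y\in S$, so $|S|\le2$. For $y\in S\cup\{z\}$, let $n_y$ be the number of closest players, and put
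$$\Delta_y=\frac{w_y}{n_y+1}-\frac{w_y}{n_y+2}.$$
For $y\in S$ we have $n_y\ge n_z$ and $w_y<w_z$, so $\Delta_y\le\Delta_z$. Let $\Delta=\mathbb E\sum_{y\in S}\Delta_y$.

Adding a player at $z$ harms a player at $x\ne z$ only through ties for targets in $S$. Hence
$$g(x,\tau)\le g(x,z)+\Delta.\tag{11}$$
For the player at $z$, we have exactly
$$g(z,\tau)-g(z,z)=\mathbb E\Big[(1-\tau_z)\Delta_z+\sum_{y\in S}\Big((1-\tau(\bar B_y))\Delta_y-\tau(B_y)\frac{w_y}{n_y+2}\Big)\Big].$$
We claim that this is at least $\Delta$. If no closed catchment contains $z$, then $S=\emptyset$ and the claim is immediate.

Otherwise, let $z\in\bar B_y$. The floaters in $\bar B_y$ earn $Nh\,\tau(\bar B_y)\le\kappa n+8$ in total, and those in $B_y$ earn $Nh\,\tau(B_y)\le8$. So $\tau_z\le\tau(\bar B_y)=O(\kappa)$ and $\tau(B_y)=O(1/n)$. For $y\in S$ we also have $w_y/(n_y+2)\le(n_z+1)\Delta_z$. Therefore
$$g(z,\tau)-g(z,z)-\Delta\ge(1-O(\kappa))\,\mathbb E\Delta_z-O(1/n)\,\mathbb E[(n_z+1)\Delta_z].$$
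Since $\Delta_z$ decreases in $n_z$,
$$\mathbb E[(n_z+1)\Delta_z]\le\mathbb E[n_z+1]\,\mathbb E\Delta_z\le(2+n\tau_z)\,\mathbb E\Delta_z=O(\kappa n)\,\mathbb E\Delta_z .$$
This proves the claim for small $\kappa$. Together with (11), it gives
$$g(x,\tau)\le g(z,z)+\Delta\le g(z,\tau).\qquad∎$$

## C Proofs omitted from §5

### Proof of Theorem 2

**Geometry.** We first check that, with high probability, there is a radius $\ell$ with the following property. Every target has at least $\log k$ targets within distance $\ell$, and at most $D=O(\log^4k)$ targets within distance $2\ell$.

In the forecasting model, take $\ell=1$. In the Hotelling model, take $\ell=(A\log k/k)^{1/m}$ for a large constant $A=A(m)$, and apply Chernoff bounds and a union bound.

Next we find $\Omega(k)$ disjoint triples $(R,M_1,M_2)$, called *sites*. The *neighborhood* of a site is the set of targets within $2\ell$ of one of its members. Suppose that $R$ and $M_1$ are light and that all targets in the neighborhood outside the site are heavy. Our sites will then have two properties:

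- If $M_2$ is light, the geometric conditions of Proposition 1(3) hold.
- If $M_2$ is heavy, then $0<r_1<\rho_R$.

*Forecasting model.* Fix the last $m-5$ coordinates arbitrarily, and give $R,M_1,M_2$ the prefixes $00000$, $11000$, $00111$. All catchment radii are $1$. The gaps are $\sqrt2-1$ and $\sqrt3-1$, and $|M_1-M_2|=\sqrt5>2$.

*Hotelling model.* Put $\xi=k^{-1/m}$, and take $\Theta(k)$ disjoint cubes of side $20\xi$ in $\mathcal X$. In each cube, mark five points at offsets $-5\xi,-3\xi,0,4\xi,6\xi$ from the center along the first axis. Call the cube *good* if it contains exactly five targets, one within $\xi/10$ of each marked point.

Each cube is good with probability bounded away from zero. Moving one target changes the number of good cubes by at most two. By McDiarmid's inequality, $\Omega(k)$ cubes are good with high probability.

In a good cube, let $M_1,R,M_2$ be the middle three targets, in order. In units of $\xi$, both $\rho_{M_j}$ lie in $[1.8,2.2]$. Moreover $r_1\in[0.6,1.4]$, $r_2\in[1.6,2.4]$, $\rho_R\ge3.8$ and $|M_1-M_2|\ge6.8$. The required properties follow.

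We now condition on $\mathcal Y$.

**Weights.** Any $j<k$ of the weights have joint density at most $(k/n)^j$. Put
$$p=(k/n)\log^2n=k^{1-\theta+o(1)}.$$
For either threshold, $K=4$ or $K=\log^2n$, any $j$ given targets are all light with probability at most $p^j$.

Take a constant $j>1/(\theta-1)$. A union bound shows that, with high probability, every target has a heavy target within distance $\ell$. Thus all $\rho_y\le\ell$, and linked targets are within $2\ell$ of each other. In particular, if the rest of a site's neighborhood is heavy, then the light members of the site form a whole cluster.

**Nonexistence.** Take $K=\log^2n$. Each site's neighborhood meets at most $3D^2$ others, so we can select $\Omega(k/D^2)$ sites with disjoint neighborhoods.

Write $w_y=nE_y/\sum_{y'}E_{y'}$, where the $E_y$ are independent standard exponentials. With high probability, $\sum_{y'} E_{y'}=(1+o(1))k$.

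Call a selected site *successful* if two conditions hold:

- For its three members, $nE_y/k$ lies in the middle half of the interval prescribed in Proposition 1(3).
- For the rest of its neighborhood, $nE_y/k\ge2K$.

These events are independent across selected sites. Each has probability $\Omega((k/n)^3)$, because $Dp\to0$. The expected number of successes is at least $k^{4-3\theta-o(1)}$. For $\theta<4/3$, some site therefore succeeds with high probability. Proposition 1(3) then proves part 1.

For the clusters of Proposition 1(1) and 1(2), we prescribe only the weights of $R$ and $M_1$, and require $M_2$ to be heavy. The expected number of successes of each kind is at least $k^{3-2\theta-o(1)}$. So for $\theta<3/2$, with high probability, there is no pure equilibrium and no symmetric equilibrium.

**Existence for $\theta>4/3$.** Take $K=4$. We verify the hypotheses of Proposition 4.

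With high probability $\max_yQ(y)=O(\log k/k)$, so $Q(\bar B_y)=O(D\log k/k)\to0$. Also $k/n\to0$.

A cluster with three or more targets contains a light target with two other light targets within $2\ell$. This happens somewhere with probability at most $kD^2p^3\to0$.

It remains to check genericity. Let $\Gamma(t)\subset[0,4]^2$ be the set of $(w,w')$ for which one of the five numbers in Definition 3 is within $t$ of a positive integer. On each of $(0,1)$ and $(1,4]$, the function $\psi$ is monotone, with derivative bounded away from zero. Hence $\Gamma(t)$ has area $O(t)$.

Suppose a pair is not $C$-generic. Label it so that $\varepsilon_y\ge\varepsilon_{y'}$, and let $z=z(y)$. Then $w_z\ge4$ and
$$(w_y,w_{y'})\in\Gamma(4Ck/n)\cup\Gamma(4C/w_z).$$
For fixed distinct $y,y',z$, the density bound shows that this has probability
$$O\Big((k/n)^3+(k/n)^3\int_4^n\frac{dt}t\Big)=O\big((k/n)^3\log n\big).$$
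There are at most $kD^2$ relevant triples, so the total probability tends to zero. Proposition 4 now gives an equilibrium, which completes part 2.

**Existence for $\theta>3/2$.** Since $kDp^2\to0$, with high probability all clusters are singletons for both thresholds.

For $K=4$, the same density calculation shows that some light $y$ has $|w_y-1|\le4\varepsilon_y$ with probability $O\big(kD(k/n)^2\log n\big)\to0$. Some target has $|w_y-1|<1/n$ with probability at most $2k^2/n^2\to0$. Propositions 2 and 3 now give part 3. ∎
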